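# A Short Proof of the Greedy Guarantee for Budgeted Maximization of Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that the modified greedy algorithm attains a $1-e^{-1/2}$ fraction of the optimum when a monotone submodular function is maximized under a budget. This is the main theorem of Lin and Bilmes (2010). The proof applies one elementary inequality twice. It needs no auxiliary optimization problem, continuous interpolation or computer verification. A third application of the inequality raises the factor to $0.42$.

## 1 Introduction

A common way to choose a valuable set under a budget is to add units greedily by gain per unit cost, and then to return the better of this set and the best single unit. Khuller et al. (1999) stated that this method has approximation factor $1-e^{-1/2}\approx 0.393$ for coverage functions. Lin and Bilmes (2010), who used it for document summarization, stated the same factor for all normalized monotone submodular functions.

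The statement is true, but both proofs have a gap. The usual greedy inequality compares the chosen unit with the units of an optimal solution, and it can fail once one of those units has been rejected for lack of room. Tang et al. (2021) gave the first correct proof. Their analysis and the sharper ones that followed collect inequalities about the run into an auxiliary optimization problem, and then bound its value.

In this paper we show that this step is unnecessary. Scale the budget to 1, and let $x$ and $y$ be the amounts spent when the first and second optimal units are rejected. These two units fit in the budget together, so $x+y>1$. Until the first rejection, the gap to the optimum decays exponentially at rate 1 in the amount spent. In the only difficult case, *the same gap keeps decaying at rate $1/2$ until the second rejection*. It therefore shrinks by the factor

$$e^{-x}\,e^{-(y-x)/2}=e^{-(x+y)/2}<e^{-1/2}.$$

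We state the results in Section 4.1, compare with earlier proofs in Section 4.2, and illustrate the gap in the original argument in Section 5. Complete proofs are in Section 6.

## 2 Background on Submodularity

Let $V$ be a finite set and $f:2^V\to\mathbb R$. Write $\rho_u(S)=f(S\cup\{u\})-f(S)$ for the gain of $u$ at $S$. Throughout, $f$ is

- *normalized*: $f(\emptyset)=0$;
- *monotone*: $f(R)\le f(S)$ whenever $R\subseteq S$;
- *submodular*: $\rho_u(S)\le\rho_u(R)$ whenever $R\subseteq S$ and $u\notin S$.

Adding the units of $T\setminus S$ to $S$ one at a time gives, for all $S,T\subseteq V$,

$$f(T)-f(S)\;\le\; f(S\cup T)-f(S)\;\le\sum_{u\in T\setminus S}\rho_u(S)\;\le\sum_{u\in T\setminus S}f(\{u\}). \tag{1}$$

Submodularity will be used only through (1).

## 3 Problem Setup

Each unit $u\in V$ has a cost $c_u\ge0$, and $c(S)=\sum_{u\in S}c_u$. Given a budget $\mathcal B\ge 0$, the problem is

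$$\max\{f(S): S\subseteq V,\ c(S)\le\mathcal B\}.$$

We fix an optimal solution $S^*$. We assume that some unit fits in the budget, since otherwise only $\emptyset$ is feasible.

## 4 Algorithm

The following is the algorithm of Lin and Bilmes with cost exponent $r=1$, the setting of their main theorem. Their additional test that the gain be non-negative always passes for monotone $f$, so we omit it.

**Algorithm 1** (modified greedy)

1. Set $G=\emptyset$ and $U=V$.
2. While $U\ne\emptyset$, remove from $U$ a unit $v$ maximizing $\rho_v(G)/c_v$. If $c(G)+c_v\le\mathcal B$, add $v$ to $G$. Otherwise, *reject* $v$.
3. Let $v^*$ maximize $f(\{v\})$ subject to $c_v\le\mathcal B$.
4. Return $G_f$, the more valuable of $G$ and $\{v^*\}$.

Ties are broken arbitrarily. A positive gain at zero cost has ratio $+\infty$, and $0/0$ may be given any value.

### 4.1 Analysis of performance guarantee

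**Theorem 1** (Theorem 1 of Lin and Bilmes, 2010). *For every normalized monotone submodular $f$, the output of Algorithm 1 satisfies*

$$f(G_f)\ge\left(1-e^{-1/2}\right)f(S^*).$$

The proof is in Section 6. It compares the greedy choices first with $S^*$, and then with $S^*$ minus one unit. Comparing them also with $S^*$ minus two units gives a better constant.

**Theorem 2.** *Under the same assumptions, $f(G_f)\ge0.42\,f(S^*)$.*

Theorem 2 is proved last, and Theorem 1 does not depend on it.

### 4.2 Related work

Wolsey (1982) proved a factor of about $0.357$ for a variant of Algorithm 1. An argument of Cohen and Katzir (2008) gives $(e-1)/(2e-1)\approx0.387$. Neither reaches Theorem 1. Zhang et al. (2018) pointed out the gap in the proof of Khuller et al., and Kulik et al. (2021) note that the proof of Lin and Bilmes is also flawed.

The closest work is that of Tang et al. (2021), who give two proofs of Theorem 1. Their Section 3 obtains the factor $0.405$ using a continuous extension of the greedy values and a nonlinear program in seven variables. Their Section 6.2, the simplest earlier correct proof we know of, aims directly at $1-e^{-1/2}$. It passes to the residual function $f(Q\cup\cdot)-f(Q)$, where $Q$ is the greedy set at the first rejection of an optimal unit. It then sets up another optimization problem and bounds its minimum in a separate argument.

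Feldman et al. (2023) proved the factor $0.427$ with numerical help, and Kulik et al. (2021) showed that the true factor is at most $0.42945$. Baliga et al. (2026) determined it exactly, at about $0.42944$, using interval arithmetic and a computer branch-and-bound. Our constants are therefore not new. The contribution is the proof.

Several ingredients are borrowed. Lemma 1 below is the standard greedy inequality, which goes back to Nemhauser et al. (1978) and Wolsey (1982) and appears in essentially this form as Lemma 2.2 of Kulik et al. The split at half the budget is already in Khuller et al. Following the first two rejected optimal units, and deleting one or both from the comparison set, is done by Tang et al.

What we add is the half-rate estimate (4), paired with the inequality $x+y>1$. Because one gap is tracked through both phases, the two exponents add up to $(x+y)/2$. No residual problem is introduced, and no parameter remains to be optimized.

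## 5 An Example

The following instance shows why the original argument needs repair. Let $f$ be additive and $\mathcal B=10$, and take four units with (cost, value) pairs

$$(1,4),\qquad(4,12),\qquad(6,12),\qquad(5,1).$$

The optimum consists of the middle two units and has value $24$. The greedy loop adds the first two units, rejects the third, and adds the fourth.

Before the last addition, the gap to the optimum is $8$. Lemma 2 of Lin and Bilmes asserts that a step costing half the budget closes at least half the gap, but this step gains only $1$. Their instance-dependent Theorem 2 also fails here: it promises $f(G)\ge17.52$, whereas $f(G)=17$. This is why our Lemma 1 requires that the comparison set contain no rejected unit.

## 6 Appendix

Let $v_i$ be the $i$th unit added to $G$. Put $G_i=\{v_1,\dots,v_i\}$, with $G_0=\emptyset$, and $\Delta_i=f(G_i)-f(G_{i-1})\ge 0$.

**Lemma 1.** *If no unit of $T\subseteq V$ is rejected before $v_i$ is added, then*

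$$c_{v_i}\bigl(f(T)-f(G_{i-1})\bigr)\le c(T)\,\Delta_i .$$

*Proof.* Each $u\in T\setminus G_{i-1}$ is still in $U$ when $v_i$ is chosen, so $c_{v_i}\,\rho_u(G_{i-1})\le c_u\Delta_i$. Sum over these $u$ and apply (1). □

**Proof of Theorem 1.** The claim is trivial if $f(S^*)=0$, or if $\mathcal B=0$, in which case $S^*\subseteq G$. So scale to $f(S^*)=\mathcal B=1$. Since $1-e^{-1/2}<3/7$, we may assume $f(G_f)<3/7$. Then each unit of $S^*$ has value below $3/7$, and each gap $d_i=1-f(G_i)$ exceeds $4/7$.

At least two units of $S^*$ are rejected, since otherwise (1) would give $1-f(G)<3/7$. Let $a$ and $b$ be the first two, rejected when the greedy set is $G_p$ and $G_q$ respectively, with $p\le q$. Put $x=c(G_p)$ and $y=c(G_q)$. Neither unit fits when it is considered, and $c_a+c_b\le1$, so

$$x>1-c_a,\qquad y>1-c_b,\qquad x+y>1. \tag{2}$$

*Full rate.* For $i\le p$, Lemma 1 with $T=S^*$ gives

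$$\Delta_i\ge c_{v_i}\,d_{i-1}. \tag{3}$$

Hence $d_i\le(1-c_{v_i})\,d_{i-1}\le e^{-c_{v_i}}d_{i-1}$, and so $d_p\le e^{-x}$. If $x\ge1/2$, we are done.

*Half rate.* Otherwise, for $p<i\le q$, take $T=S^*\setminus\{a\}$. Then $c(T)\le 1-c_a<x<1/2$. By (1) and $d_{i-1}>4/7$,

$$f(T)-f(G_{i-1})\;\ge\; d_{i-1}-\tfrac37\;\ge\;\tfrac14\,d_{i-1}.$$

Lemma 1 now gives

$$\Delta_i\ge\tfrac12\,c_{v_i}\,d_{i-1}. \tag{4}$$

Hence $d_i\le e^{-c_{v_i}/2}d_{i-1}$, and by (2),

$$1-f(G_f)\;\le\; d_q\;\le\; e^{-x}e^{-(y-x)/2}\;=\;e^{-(x+y)/2}\;<\;e^{-1/2}. \qquad\square$$

The last inequality discards the excess of $x+y$ over 1. We now make use of it.

**Proof of Theorem 2.** Scale as before and suppose that $f(G_f)<0.42$. Since $0.42<3/7$, the units $a,b$ exist, and (2) and (3) hold.

Inequality (4) also holds for $p<i\le q$, even if $x\ge1/2$. Indeed, $e^{-x}\ge d_p>0.58>e^{-0.55}$, so $T=S^*\setminus\{a\}$ has $c(T)<x<0.55$. Also $f(T)-f(G_{i-1})\ge d_{i-1}-0.42\ge0.275\,d_{i-1}$, so Lemma 1 gives (4).

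Let $s=x+y-1>0$. Put $w_i=c_{v_i}$ for $i\le p$ and $w_i=c_{v_i}/2$ for $p<i\le q$, so that $\sum_{i\le q}w_i=(1+s)/2$. Define

$$h(z)=\begin{cases}10s,&0\le z<0.05,\\[2pt] 1/(1-z),&0.05\le z\le0.42.\end{cases}$$

We claim that $w_i\le h(z)\,\Delta_i$ whenever $i\le q$ and $f(G_{i-1})\le z\le f(G_i)$.

- For $z\ge0.05$, this follows from (3) and (4), since $d_{i-1}\ge1-z$.
- For $z<0.05$, take $T=S^*\setminus\{a,b\}$. Then $c(T)<s$ by (2), and $f(T)-f(G_{i-1})\ge1-0.84-0.05>0.1$ by (1). Lemma 1 gives $w_i\le c_{v_i}\le10s\,\Delta_i$.

Thus $w_i$ is at most the integral of $h$ over $[f(G_{i-1}),f(G_i)]$, an interval of length $\Delta_i$. Summing over $i\le q$,

$$\frac{1+s}{2}\le\int_0^{0.42}h(z)\,dz=\frac s2+\ln\frac{0.95}{0.58}.$$

This is a contradiction, because $0.95/0.58<1.64<\sqrt e$. □
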